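# THE PRICE OF AN UNCONFOUNDED EXAMPLE: CONTEXT-LENGTH THRESHOLDS FOR ENDOGENOUS IN-CONTEXT LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Endogenous in-context learning (ICL) concerns regression tasks in which a hidden confounder drives both the features and the label. A recent remedy re-prompts a frozen transformer (TF) with a few unconfounded examples. We ask how many confounded examples these few can replace. For a non-Gaussian confounder, $O(d)$ confounded examples already determine the $d$ causal coefficients, so the value of unconfounded examples is computational. We show that, given $m$ of them, linear-attention TFs with quadratic feed-forward layers need

$$n\asymp d\cdot\min\{\sqrt d,\ d/m,\ 1/\theta\}^{k-2}$$

confounded examples. Here $k\ge3$ is the order of the confounder's first non-Gaussian moment, and $\theta$ is the share of its variance that the features do not explain linearly. The law holds up to logarithmic factors, and up to constants once $\theta+m/d\ge d^{-1/2+\delta}$. The lower bound is unconditional and allows any width and any token embedding. The upper bound has depth $O(\log\log d)$. We also give a re-prompting method that needs no covariance information and tolerates heavy contamination of the unconfounded examples.

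## 1 INTRODUCTION

TFs can solve linear regression from examples in their prompt (von Oswald et al., 2023; Ahn et al., 2023). If the noise also drives the features, least squares converges to the wrong coefficients. Liang et al. (2024) correct this with instruments. Anonymous (n.d.), our source, studies the model $x=r\epsilon+\kappa$, $y=w^\top x+\epsilon$. It proposes DDbias, which prompts a frozen TF with a few unconfounded examples and then again with their residuals.

However, a few examples cannot by themselves correct a bias whose direction is unknown. On average, $m$ examples remove at most a fraction $m/d$ of its square. If they are to do more, they must help the TF read the *confounded* examples. This raises two questions:

1. *Given $m$ unconfounded examples, how many confounded examples does a TF need to remove the bias?*
2. *Can re-prompting reach that number without knowledge of the data distribution?*

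Both answers start from one observation. When $\kappa$ is Gaussian, the causal residual $y-w^\top x$ is the hidden direction of a non-Gaussian component analysis (NGCA) problem, and unconfounded examples are a hint about that direction. Our contributions are as follows:

- We prove matching upper and lower bounds on the context length (Corollary 1). Fewer than $\sqrt d$ unconfounded examples save at most logarithmic factors. Beyond that point, under strong confounding by a skewed confounder, the threshold is $nm\asymp d^2$.
- We prove a low-degree *estimation* lower bound for NGCA with side information (Theorem 1). To our knowledge it is the first. It applies where detection is easy, and in the range of Corollary 1(a) it loses no factor depending on the degree.
- We show that re-prompting with a *power* of the residual achieves the rate $d(\theta+m/d)^{-(k-2)}$. This remains true when most of the nominally unconfounded examples are confounded (Proposition 2).

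## 2 Preliminaries and Problem Setting

We write $|\cdot|$ for the Euclidean norm of a vector or tensor, and $h_j$ for the orthonormal Hermite polynomials. Constants $c,C$ depend only on the confounder's standardized law and on parameters declared fixed.

### 2.1 Endogenous in-context learning

**Data generation.** Let $\epsilon=\sigma\xi$, where $\xi$ has mean $0$ and variance $1$. A *confounded* example is

$$x=r\epsilon+\kappa,\qquad y=w^\top x+\epsilon,\qquad \kappa\sim N(0,K)\text{ independent of }\epsilon,\quad K\succ0 .$$

Put $\Sigma=\mathrm{Cov}(x)$. An *unconfounded* example has $x'\sim N(0,\Sigma)$ and $y'=w^\top x'+\epsilon'$, where $\epsilon'$ is an independent copy of $\epsilon$. The query is $x^\circ\sim N(0,\Sigma)$. Define

$$\beta=w+\sigma^2\Sigma^{-1}r,\qquad \theta=1-\sigma^2r^\top\Sigma^{-1}r=(1+\sigma^2r^\top K^{-1}r)^{-1}.$$

Thus $\beta$ is the population least-squares coefficient, and small $\theta$ means strong confounding.

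**Assumption 1.** *The law of $\xi$ has a density $\ell=\sum_jc_jh_j$ relative to $N(0,1)$, with $\ell\ge\ell_0>0$ and $0<J:=\sum_jj^2c_j^2<\infty$. We let $k\ge3$ be the first positive index with $c_k\neq0$.*

Every $k\ge3$ occurs: add the $k$-th derivative of a small smooth nonnegative bump to the Gaussian density.

**Transformers.** A TF first embeds each token by an arbitrary measurable function of its content and position. It then applies $L$ blocks and a linear readout at the query. A block is multi-head linear attention, as in the source, followed by a token-wise polynomial map of degree at most two. Widths and weights are unrestricted.

**Definition 1 (Degree).** *A predictor has degree at most $D$ if it is a finite sum of measurable terms, each involving at most $D$ confounded examples. Its dependence on the unconfounded examples and the query is unrestricted.*

Linear attention is cubic, so a TF of depth $L$ has degree at most $6^L$.

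### 2.2 Tasks that least squares cannot distinguish

Fix $(\Sigma,\beta,\sigma,\theta)$. The tasks with these values are indexed by a unit vector $u\in\mathbb R^d$:

$$r=\sigma^{-1}\sqrt{1-\theta}\,\Sigma^{1/2}u,\qquad K=\Sigma-\sigma^2rr^\top,\qquad w=\beta-\sigma\sqrt{1-\theta}\,\Sigma^{-1/2}u. \tag{1}$$

The matrix $K$ varies with the task. If it were known, $\Sigma$ would reveal $\pm r$.

**Problem 1.** *Draw $u$ uniformly. From $n$ confounded and $m$ unconfounded examples of this task, output $\hat y$ with small relative risk*

$$\mathcal R=\frac{\mathbb E(\hat y-w^\top x^\circ)^2}{\sigma^2(1-\theta)} .$$

The biased predictor $\beta^\top x^\circ$ has $\mathcal R=1$. The weights may depend on everything except $u$, which covers unlimited pre-training on independent tasks. Throughout, $1/d\le\theta\le1/2$, $m\le d$, and

$$q:=\theta+m/d .$$

### 2.3 Previous Lower Bounds Do Not Cover This Problem

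- **(Challenge 1)** The usual low-degree bounds for NGCA concern testing. Once $m\gg\sqrt d$, the unconfounded examples alone detect the bias, so testing is easy in the regime of interest.
- **(Challenge 2)** The sharp low-degree bounds for estimation treat additive Gaussian or Bernoulli observations. Here the signal changes the shape of the distribution, and the embedding may be any function of an example.

## 3 How Many Confounded Examples Does Debiasing Take?

**Theory Sketch.** Subsection 3.1 identifies the hidden direction and shows that $O(d)$ examples contain enough information. Subsection 3.2 shows that TFs need many more. Subsection 3.3 constructs a matching TF. The longer proofs are in the Appendix.

### 3.1 The Causal Residual as a Hidden Direction

Standardize a confounded example as $z=(\bar x,\bar y)$, where $\bar x=\Sigma^{-1/2}x$ and $\bar y=(y-\beta^\top x)/(\sigma\sqrt\theta)$.

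**Lemma 1.** *Let $v=(\sqrt{1-\theta}\,u,\sqrt\theta)$. Then $z$ has density $\ell(\langle v,z\rangle)$ relative to $Q=N(0,I_{d+1})$.*

*Proof.* By (1), $\mathrm{Cov}(z)=I$ and $\langle v,z\rangle=\xi$. Since $z$ is linear in $(\xi,\kappa)$, we have $z=b\xi+g$ with $g$ Gaussian and independent of $\xi$. Then $b=\mathbb E[z\xi]=v$ and $\mathrm{Cov}(g)=I-vv^\top$. □

**Proposition 1 (Information).** *Fix $\varepsilon>0$. With $m=0$ and $n\ge Cd$, some predictor has $\mathcal R\le\varepsilon$.*

This is a standard type of result for NGCA (see Dudeja & Hsu, 2024), included as a baseline.

### 3.2 Bias That Remains at Every Width

**Theorem 1 (Lower Bound).** *For $D\ge1$ put*

$$\rho=\max\Big\{2q,\ \sqrt{8kD/d}\Big\},\qquad A=\max\Big\{1,\ \frac{256(2^k+1)J}{\ell_0}\cdot\frac{n\rho^{k-2}}{d}\Big\}.$$

*Every predictor of degree at most $D$ has $\mathcal R\ge1-3\rho A^D$. In particular, if $n\le c\,d\rho^{-(k-2)}$, it removes at most a fraction $3\rho$ of the squared bias.*

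The proof studies the estimation of all tensor powers of the hidden direction at once. Integration by parts on the sphere lowers the degree by one and shifts the tensor order. This gives a scalar recursion, which we solve directly.

### 3.3 Weights That Remove the Bias

**Theorem 2 (Upper Bound).** *Fix $\varepsilon>0$ and let $d$ be large. In each case below, a TF of depth at most $L_0=\lceil C\log\log d\rceil$ has relative risk at most $\varepsilon$ for every $u$:*

*(a) $q\ge d^{-1/2}$ and $n\ge Cd\,q^{-(k-2)}$, with width $O(d)$;*

*(b) $n\ge Cd^{k/2}\log d$, with width polynomial in $d$.*

Unlike the source's U_weights, these weights do not contain $w$. Let $n^*(L)$ be the least $n$ for which some TF of depth at most $L$ has $\mathcal R\le1/2$.

**Corollary 1 (Exchange Law).** *Fix $\delta>0$, let $d$ be large, and let $q\le1/20$.*

*(a) If $q\ge d^{-1/2+\delta}$, then for all $L_0\le L\le\delta\log_6d$,*

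$$n^*(L)=\Theta\big(d\,(\theta+m/d)^{-(k-2)}\big).$$

*(b) For every such $q\le 1/20$, $n^*(L_0)$ equals $d\min\{\sqrt d,1/q\}^{k-2}$ up to a power of $\log d$.*

*(c) If $d^{-1/2+\delta}\le q\le d^{-\delta}$, then reaching $\mathcal R\le1/2$ with $n=O(dq^{-(k-2)})$ requires depth at least $\log_6\log d-O(1)$.*

*Proof.* The upper bounds are Theorem 2. For the lower bounds, apply Theorem 1 with $D=6^L$. In (a), $D\le d^\delta$, so $\rho=2q\le1/10$. In (b), $D$ is polylogarithmic, so $\rho\le1/10$ and $\rho\le\max\{q,d^{-1/2}\}\operatorname{polylog}d$. In both cases $A=1$ forces $\mathcal R\ge0.7$. In (c), either $D>d^\delta$, or $A=O(1)$ and $A^D\ge1/(12q)$. Both alternatives give $D\ge c\log d$. □

**Remark 1.** In the range of (c), the depth in Theorem 2 is optimal up to a constant. Exponentially more depth and unlimited width shorten the context by at most a constant factor.

## 4 Power-Residual Debiasing: Prompting with a Nonlinear Residual

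The weights in Theorem 2 encode $(\Sigma,\beta,\sigma)$. The following method does not need them. Its rounds call an in-context learner, which we idealize as exact least squares. It maintains a linear form $a(x,y)$.

1. Compute the least-squares coefficient $\hat\beta$ and the sample covariance $\hat\Sigma$ on a confounded batch. If $m\le m_0\theta d$, for a constant $m_0$, start from $a=y-\hat\beta^\top x$. Otherwise start from the DDbias-type correction
$$a=x^\top\hat\Sigma^{-1}\tfrac1m\textstyle\sum_ix_i'(y_i'-\hat\beta^\top x_i').$$
2. On a fresh confounded batch, rescale the values $a(x_i,y_i)$ to have mean square one, obtaining $e_i$. Prompt with features $(x_i,y_i)$ and labels $h_{k-1}(e_i)$. Replace $a$ by the fitted form, and repeat.
3. Solve $a(x,y)=0$ for $y$, obtaining $y=\hat w^\top x$.

For a skewed confounder, step 2 re-prompts with the centered *square* of the residual.

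### 4.1 Robustness to Contaminated Unconfounded Examples

**Proposition 2.** *Fix $\varepsilon,\delta,\tau\in(0,1]$. Suppose each of the $m$ nominally unconfounded examples is independently genuine with probability $\tau$, and is otherwise confounded. If $n\ge Cd\,q^{-(k-2)}$, then after $O(\log d)$ rounds, with probability at least $1-\delta$,*

$$|\Sigma^{1/2}(\hat w-w)|^2\le\varepsilon\,|\Sigma^{1/2}(\beta-w)|^2 .$$

*Apart from constants, the batch sizes depend only on $d$, $k$ and $q$.*

The source's bound for contaminated prompts has an error term proportional to the contaminated fraction. Under Assumption 1, contamination only changes the constant in the sample size, because those examples only start the iteration.

## 5 Worked Instances

We report no experiments. Table 1 specializes Corollary 1.

**Table 1:** Confounded examples needed, up to logarithmic factors.

| Largest of $d^{-1/2}$, $m/d$, $\theta$ | Skewed ($k=3$) | Kurtotic ($k=4$) |
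|---|---|---|
| $d^{-1/2}$ | $d^{3/2}$ | $d^2$ |
| $m/d$ | $d^2/m$ | $d^3/m^2$ |
| $\theta$ | $d/\theta$ | $d/\theta^2$ |

Take $k=3$, $\theta=1/d$, $m=d^{3/4}$ and $n=Cd^{5/4}$. Given either set of examples alone, every TF of depth $L_0$ leaves a fraction $1-o(1)$ of the squared bias. Given both, some TF removes 99% of it.

## 6 Related Work

**Endogeneity and Data Fusion.** Correcting a confounded fit on a small experiment is due to Kallus et al. (2018), whose analysis the source adapts. Identification through non-Gaussianity is classical (Hoyer et al., 2008). We determine the computational tradeoff between these two sources of information.

**Hidden Directions and Side Information.** NGCA was introduced by Blanchard et al. (2006). Without side information, its $d^{k/2}$ barrier is supported by statistical-query, low-degree testing, memory and sum-of-squares bounds (Diakonikolas et al., 2017, 2024; Dudeja & Hsu, 2024).

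Montanari & Richard (2014) analyze tensor power iteration and message passing with side information. Their warm-start condition has the same exponent as ours, and our upper bounds use their idea. We also use partial traces (Hopkins et al., 2016), and step 2 is a regression form of FastICA (Hyvärinen, 1999). Bardone & Goldt (2024) show a related speed-up for gradient descent.

The closest tradeoff between two kinds of examples is that of Azar & Nadler (2024), for sparse Gaussian classification. Their lower bound stops where the labeled examples suffice for detection, and they conjecture hardness in part of the region beyond. Theorem 1 covers the corresponding region in our model.

**Low-Degree Estimation.** This framework is due to Schramm & Wein (2022); see also Sohn & Wein (2025) and Tsirkas et al. (2026). Definition 1 follows the samplewise degree of Brennan et al. (2021).

Kunisky et al. (2024) treat spherical tensor PCA of odd order, up to degree $O(\sqrt d)$. Fu & Sohn (2026) obtain sharp constants for sparse tensor PCA, where the prior mean plays a role like that of our $q$. For the spiked Wigner model, Li (2026) conditions on an auxiliary observation, and Fu et al. (2026) build recursive certificates for products of coordinates. Our proof shares these two themes. Its new ingredients are the spherical recursion and Lemma 2, which needs no additive Gaussian structure.

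## 7 Conclusion

Under a non-Gaussian confounder, a few unconfounded examples allow a TF to use confounded examples that it otherwise could not. Corollary 1 gives the rate of exchange.

The lower bound concerns mean squared error, and it does not cover softmax or normalization layers. Assumption 1 excludes heavy-tailed and boundedly supported confounders. It also excludes Gaussian ones, for which confounded examples carry no information about $u$. We do not determine the leading constant or show that training finds our weights.

# Appendix

## A Proof of Theorem 1

We may assume that $\mathcal R<\infty$ and $3\rho A^D<1$. Then $\rho<1/3$, and $N:=d-m$ satisfies

$$N\ge d/2\ge2,\qquad kD/N\le\rho^2/4 .$$

### A.1 Revealing the unconfounded examples

Let $\tilde y=(\beta^\top x^\circ-\hat y)/(\sigma\sqrt{1-\theta})$ and $\hat u=\mathbb E_{x^\circ}[\bar x^\circ\tilde y]$. Bessel's inequality gives $\mathcal R\ge\mathbb E|\hat u-u|^2$.

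Condition on all $x_i'$ and $\epsilon_i'$, and on the projection $u_0$ of $u$ onto the span of the $\bar x_i'$. This fixes the unconfounded examples. With $\pi=|u_0|^2$,

$$u=u_0+\sqrt{1-\pi}\,\omega,\qquad v=v_0+\sqrt{1-q_0}\,\omega,\qquad q_0=|v_0|^2\le\theta+\pi .$$

Here $\omega$ is uniform on the unit sphere of the orthogonal complement of that span, which we identify with $\mathbb R^N$. The vector $v_0$ is known and orthogonal to $\mathbb R^N$.

The variable $\pi$ is Beta with mean $m/d$ and variance at most $2m/d^2$. (When $n=0$, this already gives $\mathcal R\ge1-m/d$.) Since $q\le\rho/2$, Chebyshev's inequality gives

$$\Pr(\theta+\pi>\rho)\le\frac{8m}{d^2\rho^2}\le\frac4{d\rho}\le\rho .$$

We will prove that, whenever $q_0\le\rho$, every $\mathbb R^N$-valued $f$ of degree at most $D$ satisfies

$$(\mathbb E\langle f,\omega\rangle)^2\le\rho A^D\,\mathbb E|f|^2. \tag{2}$$

This implies $\mathbb E|f-\omega|^2\ge1-\rho A^D$. Take $f$ to be the projection of $\hat u/\sqrt{1-\pi}$ onto $\mathbb R^N$. Then

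$$\mathcal R\ge(1-\rho)^2(1-\rho A^D)\ge1-3\rho A^D .$$

We use the following description of degree. Under a product measure, a square-integrable function has degree at most $D$, up to null sets, exactly when its Efron–Stein components of order above $D$ vanish. Indeed, those components are averages of mixed differences in more than $D$ examples. The law $P_\omega$ of $z$ is equivalent to $Q$ and dominates $\ell_0Q$. So all our functions lie in $L^2(Q^n)$, and integrating out the query preserves degree.

### A.2 Expanding the likelihood

Let $H_s$ be the symmetric Hermite tensor with $\langle H_s(z),a^{\otimes s}\rangle=h_s(\langle a,z\rangle)$ for unit $a$. Apply the addition formula

$$h_j(\sqrt{q_0}\,\alpha+\sqrt{1-q_0}\,\alpha')=\sum_s\sqrt{\tbinom js q_0^{j-s}(1-q_0)^s}\;h_{j-s}(\alpha)h_s(\alpha')$$

to Lemma 1. This gives

$$\mathcal L_\omega:=\frac{dP_\omega}{dQ}=\mathcal L^{(0)}+\sum_{s\ge1}\sqrt{\lambda_s}\sum_{I\in[N]^s}\omega^I\phi_I,\qquad \lambda_s=\sum_{j\ge k}c_j^2\tbinom jsq_0^{j-s}(1-q_0)^s .$$

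Here $\omega^I=\omega_{I_1}\cdots\omega_{I_s}$. The function $\phi_I$ is the $I$-th entry of $H_s$, evaluated at the $\mathbb R^N$-component of $z$, times a unit-norm function of $\langle v_0,z\rangle$ that depends only on $s$. Neither $\mathcal L^{(0)}$ nor $\phi_I$ depends on $\omega$.

For coefficients $B_I$ indexed by nonempty words, Hermite orthogonality gives

$$\mathbb E_Q\phi_I=0,\qquad \mathbb E_Q\Big(\sum_IB_I\phi_I\Big)^2\le\sum_IB_I^2 . \tag{3}$$

Since $s\le j$ in the sum defining $\lambda_s$, and $q_0\le\rho$,

$$\sum_ss^2\lambda_s\le J,\qquad \sum_ss^2\lambda_s\rho^s\le\sum_{j\ge k}j^2c_j^2(q_0+\rho)^j\le J(2\rho)^k. \tag{4}$$

In particular, $\omega\mapsto\mathcal L_\omega$ is continuously differentiable from the sphere into $L^2(Q)$.

Define

$$\partial_I^if=\mathbb E_{z_i\sim Q}[\phi_I(z_i)f],\qquad \partial_I=\sum_{i=1}^n\partial_I^i .$$

These operators do not depend on $\omega$. By (3), they lower the degree by at least one.

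### A.3 Two operator bounds

**Lemma 2.** *Fix $\omega$ and take norms in $L^2(P_\omega^n)$. If $f,f_1,\dots,f_N$ have degree at most $D$, then*

$$\sum_{I\ne\emptyset}\|\partial_If\|^2\le\frac{nD}{\ell_0}\|f\|^2,\qquad \sum_{I}\Big\|\sum_{a=1}^N\partial_{aI}f_a\Big\|^2\le\frac{n(N+D)}{\ell_0}\sum_a\|f_a\|^2 .$$

*The second sum includes the empty word.*

*Proof.* Let $E_i$ integrate out $z_i$ under $P_\omega$, and put $\psi_I=\phi_I/\mathcal L_\omega$. Then $\partial^i_If=E_i[\psi_I(z_i)f]$. By (3) and $\mathcal L_\omega\ge\ell_0$, the $\psi_I$ are centered under $P_\omega$ and satisfy $\|\sum B_I\psi_I\|^2\le\ell_0^{-1}\sum B_I^2$. Duality and the Efron–Stein decomposition give

$$\sum_{i,I}\|\partial_I^if\|^2\le\ell_0^{-1}\sum_i\|f-E_if\|^2\le\frac D{\ell_0}\|f\|^2. \tag{5}$$

The first claim follows by Cauchy–Schwarz in $i$.

For the second claim, it suffices to test against finitely supported families $(g_I)$ of degree at most $D$ with $\sum_I\|g_I\|^2=1$. We have

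$$\sum_I\Big\langle\sum_a\partial_{aI}f_a,\,g_I\Big\rangle=\sum_a\Big\langle f_a,\sum_iW_{a,i}\Big\rangle,\qquad W_{a,i}=\sum_I\psi_{aI}(z_i)\,E_ig_I .$$

So we must bound $\sum_a\|\sum_iW_{a,i}\|^2$. Each of the $nN$ diagonal terms is at most $1/\ell_0$. For $i\ne j$, integrating out $z_i$ and $z_j$ gives

$$\langle W_{a,i},W_{a,j}\rangle=\sum_{I,I'}\big\langle E_i\partial^j_{aI'}g_I,\ E_j\partial^i_{aI}g_{I'}\big\rangle .$$

By Cauchy–Schwarz and (5), the off-diagonal terms sum to at most

$$n\sum_I\sum_{j,a,I'}\|\partial^j_{aI'}g_I\|^2\le nD/\ell_0 .\qquad□$$

A direct use of Cauchy–Schwarz would give $ND$ in place of $N+D$, and a threshold that decreases with $D$.

**Lemma 3.** *A symmetric tensor $B$ of order $t\ge2$ on $\mathbb R^N$ satisfies $|\operatorname{tr}B|^2\le\frac{N+t-2}{t-1}|B|^2$, where $\operatorname{tr}$ contracts two indices.*

*Proof.* Use the Fischer inner product on polynomials, in which $\partial/\partial x_a$ is adjoint to multiplication by $x_a$. The polynomial $P=\langle B,x^{\otimes t}\rangle$ has $\|P\|^2=t!|B|^2$. For $R$ homogeneous of degree $t-2$, Euler's identity gives

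$$\sum_a\|\partial P/\partial x_a\|^2=t\|P\|^2,\qquad \sum_a\|x_aR\|^2=(N+t-2)\|R\|^2 .$$

Since $\langle\Delta P,R\rangle=\sum_a\langle\partial P/\partial x_a,x_aR\rangle$, we get $\|\Delta P\|^2\le t(N+t-2)\|P\|^2$. Now substitute $\Delta P=t(t-1)\langle\operatorname{tr}B,x^{\otimes(t-2)}\rangle$. □

### A.4 The recursion

From here on, expectations include $\omega$. For $0\le p\le D$ and $t\ge0$, let

$$\mathsf C_p(t)=\sup\big\{\mathbb E\langle f,\omega^{\otimes t}\rangle:\ \deg f\le p,\ \mathbb E|f|^2\le1\big\}\le1,\qquad \mathsf C_{-1}=0 .$$

Fix $t\ge1$ and an admissible $f$, which we may take symmetric. Put $F(\omega)=\mathbb E[f\mid\omega]=\langle f,\mathcal L_\omega^{\otimes n}\rangle_{Q^n}$. By the product rule, its derivative along a tangent vector $e$ is

$$\nabla_eF=\sum_{s\ge1}s\sqrt{\lambda_s}\sum_{a,\,|I|=s-1}e_a\,\omega^I\,\mathbb E[\partial_{aI}f\mid\omega].$$

For a $C^1$ field $V:S^{N-1}\to\mathbb R^N$, the divergence theorem on the sphere reads

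$$(N-1)\,\mathbb E\langle\omega,V\rangle=\mathbb E\sum_e\langle e,\nabla_eV\rangle,$$

where $e$ runs over an orthonormal tangent basis. Take $V=F[\,\cdot\,,\omega^{\otimes(t-1)}]$ and use $\sum_eee^\top=I-\omega\omega^\top$. This yields

$$(N+t-2)\,\mathbb E\langle f,\omega^{\otimes t}\rangle=(t-1)\,\mathbb E\langle\operatorname{tr}f,\omega^{\otimes(t-2)}\rangle+\sum_ss\sqrt{\lambda_s}\;\mathbb E\Big[\langle g_s,\omega^{\otimes(t+s-2)}\rangle-\langle g_s',\omega^{\otimes(t+s)}\rangle\Big].$$

The trace term is absent when $t=1$. The new tensors are

$$(g_s)_{I,I'}=\sum_a\partial_{aI}f_{aI'}\quad(|I|=s-1),\qquad (g_s')_{I,I'}=\partial_If_{I'}\quad(|I|=s).$$

They are functions of the data alone and have degree at most $p-1$. By Lemma 2 and $D\le N$, both $\sum_s\mathbb E|g_s|^2$ and $\sum_s\mathbb E|g_s'|^2$ are at most $2nN/\ell_0$. With (4), this also justifies exchanging sum and expectation.

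Put $\chi_t=(t-1)/(N+t-2)$. Lemma 3 and Cauchy–Schwarz in $s$ give

$$\mathsf C_p(t)\le\sqrt{\chi_t}\,\mathsf C_p(t-2)+\frac{\sqrt{2nN/\ell_0}}{N+t-2}\sum_{j\in\{0,2\}}\Big(\sum_{s\ge1}s^2\lambda_s\,\mathsf C_{p-1}(t+s-j)^2\Big)^{1/2}. \tag{6}$$

### A.5 Solving the recursion

Let $T_p=1+(k-2)(D-p)$, so that $T_p\le kD$. We claim that

$$\mathsf C_p(t)\le M_p(t):=A^{p/2}\rho^{\min(t,T_p)/2}.$$

We use induction on $p$, and for each $p$ induction on $t$. The case $t=0$ is immediate.

The second term of (6) vanishes if $p=0$. If $p\ge1$, then $T_{p-1}=T_p+k-2$, so for $j\in\{0,2\}$,

$$\mathsf C_{p-1}(t+s-j)^2\le A^{p-1}\big(\rho^{t+s-2}+\rho^{T_p+k-2}\big)\le A^{-1}M_p(t)^2\big(\rho^{s-2}+\rho^{k-2}\big).$$

By (4), each inner sum in (6) is at most $A^{-1}(2^k+1)J\rho^{k-2}M_p(t)^2$. The definition of $A$ and $N\ge d/2$ then bound the second term by

$$\frac{N/4}{N+t-2}\,M_p(t)\le\frac{1-\chi_t}{2}\,M_p(t).$$

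There are three cases for the first term.

- If $t=1$, it is absent.
- If $2\le t\le T_p+1$, then $\sqrt{\chi_t}\le\sqrt{kD/N}\le\rho/2$ and $M_p(t-2)\le M_p(t)/\rho$. So the first term is at most $M_p(t)/2$.
- If $t\ge T_p+2$, then $M_p(t-2)=M_p(t)$, and $\sqrt{\chi_t}+(1-\chi_t)/2\le1$.

The claim follows in each case. Taking $p=D$ and $t=1$ gives (2). □

## B Proof of Theorem 2

Fix $u$ and write $\|X\|_s=(\mathbb E|X|^s)^{1/s}$. The notation $\tilde O$ hides powers of $\log d$.

### B.1 Batch averages

Let $\mathbf H=H_k/c_k$ on $\mathbb R^{d+1}$. By Lemma 1, $\mathbb E\mathbf H(z)=v^{\otimes k}$. Cauchy–Schwarz against $\ell$ and Gaussian hypercontractivity give

$$\|\langle\mathbf H(z),T\rangle\|_s\le Cs^{k/2}|T|\qquad\text{for all tensors $T$ of order $k$ and all } s\ge2. \tag{7}$$

We use Proposition 3.1 of Giné et al. (2000). For independent centered random vectors and $s\ge2$, it gives

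$$\Big\|\sum_iX_i\Big\|_s\le C\Big(\mathbb E\Big|\sum_iX_i\Big|+\sqrt s\,\sup_{|e|=1}\Big\|\sum_i\langle X_i,e\rangle\Big\|_2+s\big\|\max_i|X_i|\big\|_s\Big).$$

Suppose there are $b\ge\sqrt d/2$ summands, with $\|\langle X_i,e\rangle\|_s\le Ms^k$ for all unit $e$ and all $s\ge2$. For $s\ge4$, the maximum has norm at most $b^{1/4}\sqrt{d+1}\,Ms^k$. Hence, for $4\le s\le\tilde O(1)$ and large $d$, their average satisfies

$$\|\bar X\|_s\le CM\sqrt{d/b},\qquad \|\langle\bar X,v\rangle\|_s=\tilde O(M/\sqrt b). \tag{8}$$

The constant $C$ does not depend on $s$. The second bound is the one-dimensional case of the same inequality.

### B.2 Amplifying a seed

Let $4\le B=O(d^{1/4})$. Call $a_0$ a *$B$-seed* if $\|a_0\|_s\le B$ and $\|\langle a_0,v\rangle-1\|_s=\tilde O(d^{-1/4})$ for all $4\le s\le\tilde O(1)$.

**Lemma 4.** *From a $B$-seed and $n\ge CdB^{2(k-2)}$ fresh examples, $O(\log\log d)$ rounds of the iteration below give $\hat v$ with $\mathbb E|\hat v-v|^2\le Cd/n+o(1)$.*

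*Proof.* Let $B_t=B\,2^{1-2^t-t}$, and let $h$ be the first $t$ with $B_t\le4$. Then $2^h=O(\log d)$. Use disjoint batches of size $n_t=\lfloor n2^{-t-2}\rfloor$ for $t<h$, and $n_h=\lfloor n/2\rfloor$.

Let $a_{t+1}$ be the average of $\mathbf H(z)[a_t^{\otimes(k-1)}]$ over batch $t$. Then

$$a_{t+1}=\alpha_t^{k-1}v+\zeta_t,\qquad \alpha_t=\langle a_t,v\rangle,$$

and, given $a_t$, the noise $\zeta_t$ obeys (8) with $M=C|a_t|^{k-1}$.

Put $s_t=4(k-1)^{h+1-t}=\tilde O(1)$, $R_t=\|a_t\|_{s_t}$ and $\Delta_t=\|\alpha_t-1\|_{s_t}$. Hölder's inequality gives

$$R_{t+1}\le(1+\Delta_t)^{k-1}+C\sqrt{d/n_t}\,R_t^{k-1},\qquad 1+\Delta_{t+1}\le(1+\Delta_t)^{k-1}+\tilde O\big(R_t^{k-1}/\sqrt{n_t}\big).$$

Suppose that $t<h$, $R_t\le B_t$ and $\Delta_t=o(1)$. By the assumption on $n$, and since $k\ge3$,

$$C\sqrt{d/n_t}\,B_t^{k-1}\le\tfrac18\,2^{t/2}B_t^2/B\le B_{t+1}/2 .$$

Therefore $R_{t+1}\le\max\{4,B_{t+1}\}$ and $\Delta_{t+1}\le k\Delta_t+\tilde O(d^{-1/4})$. Since $k^h=\tilde O(1)$, induction yields $R_h\le4$ and $\Delta_h=\tilde O(d^{-1/4})$. Finally, $\hat v=a_{h+1}$ satisfies $\|\hat v-v\|_4\le k\Delta_h+C\sqrt{d/n}$. □

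### B.3 Seeds

*Case (a).* If $\theta\ge q/2$, take $a_0=e_{d+1}/\sqrt\theta$, for which $\langle a_0,v\rangle=1$. Otherwise $m\ge qd/2\ge\sqrt d/2$, and we take

$$a_0=\Big(\frac1{m\sigma}\sum_i\bar x_i'(\beta^\top x_i'-y_i'),\ \sqrt\theta\Big).$$

This has mean $v$, and (8) applies with $M=C$. Either choice is a $Cq^{-1/2}$-seed, so Lemma 4 applies.

*Case (b), $k$ odd.* Average $\mathbf H(z)[I^{\otimes(k-1)/2}]$ over $\lceil d^{k/2}\rceil$ examples. The mean is $v$, and (8) applies with $M=Cd^{(k-1)/4}$. This is a $Cd^{1/4}$-seed, so Lemma 4 needs $O(d^{k/2})$ examples.

*Case (b), $k$ even.* Start from $a_0=e_{d+1}/\sqrt\theta$. Let $a_{j+1}$ be the average of $\mathbf H(z)[a_j\otimes I^{\otimes(k-2)/2}]$ over $C'd^{k/2}$ fresh examples. Its conditional mean is $\langle a_j,v\rangle v$. By (7), its conditional variance in each direction is at most $\eta|a_j|^2/(d+1)$, where $\eta=C/C'\le1/3$.

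Thus $U_j=\mathbb E(\langle a_j,v\rangle-1)^2$ and $V_j=\mathbb E|a_j|^2$ satisfy

$$U_{j+1}\le U_j+\eta V_j/d,\qquad V_{j+1}\le1+U_j+\eta V_j,\qquad U_0=0,\quad V_0\le d .$$

By induction, $V_j\le4+2^{-j}d$ and $U_j\le3\eta$ for $j\le h=\lceil\log_2d\rceil$. So $\hat v=a_{h+1}$ has $\mathbb E|\hat v-v|^2\le U_h+\eta V_h\le8\eta$.

### B.4 Realization by a TF

Output $\hat y=\beta^\top x^\circ-\sigma\langle\hat v_{1:d},\bar x^\circ\rangle$. Its relative risk is at most $2\,\mathbb E|\hat v-v|^2$, which is at most $\varepsilon$ for suitable constants.

The embedding stores the standardized example, the constant $1$, and indicators of the token's type and batch. A head whose keys and queries read only the constant writes the sum of any chosen coordinates to every token.

The vector $\mathbf H(z)[a^{\otimes(k-1)}]$ is the gradient in $a$ of a polynomial in $\langle a,z\rangle$ and $|a|^2$. Hence $O(1)$ quadratic maps of width $O(d)$ compute it and multiply it by a batch indicator. Each round therefore takes $O(1)$ blocks.

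The seeds also take $O(1)$ blocks, with width $O(d)$ in case (a) and polynomial width in case (b). In the even case of (b), each update is a matrix. Compute all $h+1$ matrices at once and multiply them along a binary tree, in $O(\log\log d)$ blocks. □

## C Proofs of Propositions 1 and 2

The method of Section 4 is equivariant under standardization, so we analyze it in the coordinates $z$.

### C.1 One regression

**Lemma 5.** *Run step 2 from a fixed unit vector $a$ on $b\ge C(d+1/\delta)$ examples. With probability at least $1-\delta$, the result is $\sqrt k\,c_k\langle a,v\rangle^{k-1}v+\zeta$, where*

$$|\zeta|^2\le\frac{Cd}{\delta b},\qquad \langle\zeta,v\rangle^2+\zeta_{d+1}^2\le\frac C{\delta b}.$$

*With the same probability, the coefficient $\hat\gamma$ from regressing $\bar y$ on $\bar x$ satisfies $|\hat\gamma|^2\le Cd/(\delta b)$ and $\langle\hat\gamma,u\rangle^2\le C/(\delta b)$.*

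*Proof.* By Lemma 1 and the Hermite recurrence,

$$\mathbb E[z\,h_{k-1}(\langle a,z\rangle)]=\sqrt k\,c_k\langle a,v\rangle^{k-1}v .$$

Choose a three-dimensional space $S$ containing $a$, $v$ and $e_{d+1}$. Let $W\in\mathbb R^{b\times4}$ hold the $S$-coordinates and the labels. The remaining coordinates form a standard Gaussian matrix $G$ that is independent of $W$.

The entries of $W^\top W/b$ are smooth functions of finitely many empirical moments, near the means of those moments. By Chebyshev's inequality, they lie within $C/\sqrt{\delta b}$ of their population values.

Let $\Pi$ project onto the orthogonal complement of the columns of $G$. It is a uniformly random projection of rank $b'\ge b/2$, independent of $W$. For a fixed unit vector $e$, the Beta variable $|\Pi e|^2$ has mean $b'/b$ and variance at most $2/b$. By polarization, $W^\top\Pi W/b'$ is also within $C/\sqrt{\delta b}$ of the population matrix.

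The fitted coefficients $\hat a_S$ on $S$ solve the normal equations of $\Pi W$, by the Frisch–Waugh identity. This proves the second bound. The remaining coefficients are $G^+W(-\hat a_S,1)^\top$, and the inverse Wishart mean gives

$$\mathbb E\big[|G^+W|^2\mid W\big]\le\frac{Cd}{b}\cdot\frac{|W|^2}b .$$

Markov's inequality proves the first bound. For $\hat\gamma$, repeat the argument with $S=\mathrm{span}(u)$ and population coefficient zero. □

### C.2 Proof of Proposition 2

Below, $C'$ denotes sufficiently large constants, and $\varepsilon'$ denotes constants that can be made as small as needed by increasing them. The failure probabilities sum to $O(\delta)$, which suffices after rescaling $\delta$.

*The seed.* Use $C'd$ examples in step 1. By Lemma 5 and $\theta\ge1/d$, the residual $(-\hat\gamma,1)$ has squared cosine at least $\theta/4$ with $v$. If $m\le m_0\theta d$, this is at least $cq$.

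Otherwise $m>m_0$ and $m/d\ge q/2$. The seed is then proportional to $(\bar\Sigma^{-1}g,0)$, where $\bar\Sigma$ is the sample covariance of $\bar x$ and

$$g=\frac1{m\sigma}\sum_i\bar x_i'(y_i'-\hat\beta^\top x_i').$$

Given the first batch, $g$ has mean $-\tau\sqrt{1-\theta}\,u-\sqrt\theta\,\hat\gamma$ and covariance at most $CI/m$.

The vector $\bar x$ is sub-Gaussian because $\ell$ is square-integrable. So $C'd$ examples give $\|\bar\Sigma^{-1}-I\|_{\rm op}\le1/2$ with probability $1-\delta$ (Vershynin, 2018, Theorem 4.6.1). They also give $|\hat\gamma|\le\tau/20$. The conditional mean of $\langle u,\bar\Sigma^{-1}g\rangle$ then has magnitude at least $\tau/4$.

For large $m_0$, Chebyshev's inequality gives $|\langle u,\bar\Sigma^{-1}g\rangle|\ge\tau/8$ and $|\bar\Sigma^{-1}g|^2\le Cd/m$. In both cases the squared cosine is at least $\eta_0=cq\ge c/d$.

*Growth.* Put $\eta_t=4^t\eta_0$. While $\eta_t<1/2$, apply Lemma 5 with failure probability $\delta2^{-t}$ and batch size $b_t=\lceil C'2^td\,\eta_t^{-(k-2)}\rceil$.

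If the current squared cosine is at least $\eta_t$, the squared signal is at least $kc_k^2\eta_t^{k-1}$. Since $\eta_t\ge c/d$, the noise satisfies

$$|\zeta|^2\le\varepsilon'\eta_t^{k-2},\qquad \langle\zeta,v\rangle^2\le\varepsilon'\eta_t^{k-1}.$$

So the new squared tangent is at most $1/(8\eta_t)$, and the new squared cosine is at least $\min\{\eta_{t+1},1/2\}$. There are $O(\log d)$ rounds, and $\sum_tb_t=O(dq^{-(k-2)})$.

*The last round.* Use $C'd$ more examples. The output is proportional to $v+\zeta'$, with $|\zeta'|\le\varepsilon'$ and $|\zeta'_{d+1}|\le\varepsilon'/\sqrt d\le\varepsilon'\sqrt\theta$. Step 3 gives

$$\frac{\Sigma^{1/2}(\beta-\hat w)}\sigma=\frac{\sqrt{1-\theta}\,u+\zeta'_{1:d}}{1+\zeta'_{d+1}/\sqrt\theta}.$$

This is within $4\varepsilon'$ of $\sqrt{1-\theta}\,u=\Sigma^{1/2}(\beta-w)/\sigma$, whose squared norm is at least $1/2$. □

### C.3 Proof of Proposition 1

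Choose $t_0$ with $\mathbb Ee^{it_0\xi}\ne e^{-t_0^2/2}$. For unit $a$, consider

$$\big|\mathbb Ee^{it_0\langle a,z\rangle}-e^{-t_0^2/2}\big| .$$

This is a continuous function of $\langle a,v\rangle$ that does not depend on $d$. It is zero at $0$ and positive at $1$. By symmetrization and contraction, its empirical version on $b$ examples has expected uniform error at most $C\sqrt{d/b}$. With $b=C'd$, an empirical maximizer therefore has $|\langle a,v\rangle|\ge c$ with probability at least $1-\delta$.

Run the growth rounds and the last round of C.2 from this seed, using $O(d)$ examples. Project the resulting estimate of $u$ onto the unit ball. Its squared error is at most $\varepsilon/2$ on the successful event and at most $4$ otherwise. Taking $\delta$ small gives $\mathcal R\le\varepsilon$. □
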